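# Approximation algorithms polylogarithmic in both horizons for hierarchical Markov decision processes with self-transitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite two-level hierarchical Markov decision processes with nonnegative costs, in which the higher level acts once every $T$ steps and has discount factor $\gamma<1$. We assume that, under every policy, the lower level makes a self-transition within $\tau$ steps with probability at least $1/2$. We give a deterministic algorithm that finds a policy of cost at most $(1+\varepsilon)V^\star+\eta$ from every state. Its running time is polynomial in the size of the model, $\tau$, $1/\varepsilon$, $\log(1/\eta)$, $\log T$ and $\log(1/(1-\gamma))$. It needs no mixing condition, no lower-level discounting and no decoupling of the levels. If the nonzero transition probabilities are at least $p_{\min}$, such a policy can be learned with high probability from a number of simulated transitions polynomial in the same quantities and $1/p_{\min}$. The main tool is an entrywise comparison between the distributions that a controller can reach in $t$ and in $t+1$ steps. Without the assumption on self-transitions, approximating the optimal cost is NP-hard.

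*Keywords:* Hierarchical decision making; Markov decision processes; Approximation schemes; Linear programming; Learning algorithms

## 1. Introduction

Many controlled systems combine frequent operating decisions with rare strategic ones. In Chang, Fard, Marcus, and Shayman (2003), these are modelled by coupled Markov decision processes (MDPs). The higher level (HL) acts once per period and discounts periods by a factor $\gamma$. The lower level (LL) acts at each of the $T$ epochs of a period. The problem thus has two horizons, $T$ and $1/(1-\gamma)$, and both may be very long.

In Bhatnagar and Panigrahi (2006), two kinds of actor-critic algorithms are proposed for this model. The general one enumerates all $T$-horizon LL policies, of which there are exponentially many in $T$. The approximate ones use stationary LL policies. They need an LL discount factor $\alpha<1$ with $\alpha^T$ small, and they need the start of the next period to be independent of the LL policy. This leaves open whether the fully coupled problem can be solved at a cost almost independent of $T$. In Jacobson, Shimkin, and Shwartz (2003), policies that are stationary except near the end of each period are analysed for a related model. In Wang and Jiang (2023), the levels are decoupled and the resulting loss is bounded. The general methods known to us process all $T$ epochs.

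Even a single period is difficult. In Balaji, Kiefer, Novotný, Pérez, and Shirmohammadi (2019), solving a finite-horizon MDP exactly is shown to be EXPTIME-complete when $T$ is written in binary. In Tseng (1990), running times proportional to $\log T$ are obtained under contraction assumptions, with a dependence on the contraction rate. Horizon-free learning bounds (Li, Wang, & Yang, 2021; Zhang, Ji, & Du, 2022; Zhou, Zhang, Fazel, & Du, 2026) count episodes, each of which contains $T$ transitions. The hierarchy adds a further obstacle. An event of probability about $1-\gamma$ per period can determine the total cost, so an additive approximation of one period is not enough.

We develop in this paper an algorithm whose running time is polynomial in the logarithms of both horizons. The model is finite and has nonnegative costs. Our one structural assumption is that, under every policy, the LL makes a self-transition within $\tau$ steps with probability at least $1/2$. The algorithm returns a policy $\pi$ with
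$$V^\pi(x)\le(1+\varepsilon)V^\star(x)+\eta\quad\text{for every state }x,$$
in time polynomial in $\tau$, $1/\varepsilon$, $\log(1/\eta)$ and the bit length of the model, with $T,\alpha,\gamma$ in binary (Theorem 1). Given also a lower bound on the nonzero transition probabilities, the same accuracy is reached with high probability from a number of simulated transitions polylogarithmic in both horizons (Theorem 2). For large $T$, this is fewer transitions than one period contains.

The algorithm replaces the set of all $T$-horizon policies by a polytope with few variables and constraints. After a negligible rounding of the model, the polytope reproduces the cost and every terminal probability of every policy with small relative error. This rests on Proposition 1, which shows under our assumption that the set of reachable distributions changes slowly with the horizon, entry by entry.

For a single uncontrolled chain, related inequalities appear in Yao (2002) and Li et al. (2021). Our potential function is a multiplicative relative of the one in Braverman, Rao, Raz, and Yehudayoff (2014). We also use three known ideas: replacing a deadline by a sum of memoryless times (Carr, 1998; Bouchard, El Karoui, & Touzi, 2005), matching occupation measures (Derman & Strauch, 1966), and entrywise perturbation bounds for Markov chains (O'Cinneide, 1993; Solan, 2003).

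We know of no earlier approximation scheme for the coupled problem that is polylogarithmic in both horizons. Our polynomials have high degree, and the learning algorithm is model based rather than incremental, so the results concern complexity and not practical speed. Section 2 contains the framework, the algorithms and their analysis. Section 3 gives examples showing the limits of what can be achieved.

## 2. Framework and the algorithms

Let $S$ be a finite set of pairs $x=(x^u,x^l)$ of HL and LL states. At the start of a period in state $x$, an HL action $a$ is chosen from a finite set at cost $K(x^u,a)\in[0,1]$.

The pair $(x^u,a)$ determines an LL MDP. It has state set $I=\{i:(x^u,i)\in S\}$ with $|I|\le n$, finitely many actions $b$, transition probabilities $P(j\mid i,b)$ and costs $c(i,b)\in[0,1]$. The LL starts at $X_0=x^l$ and incurs the cost $\sum_{t=0}^{T-1}\alpha^tc(X_t,b_t)$, where $T\ge2$ and $0<\alpha\le1$.

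The next period starts in $y\in S$ with probability $B(y\mid X_{T-1})$. We suppress the dependence of $I,P,c,B$ on $(x^u,a)$. In Bhatnagar and Panigrahi (2006), $B$ is the product of the HL transition probability and an initialization kernel. Here it is arbitrary.

For a $T$-horizon LL policy $d$, let $R_d(x,a)$ be the expected LL cost and $\lambda_d(x,a;\cdot)$ the law of the next starting state. With $0<\gamma<1$, the optimal cost satisfies
$$V^\star(x)=\min_a\min_d\Big[K(x^u,a)+R_d(x,a)+\gamma\sum_y\lambda_d(x,a;y)V^\star(y)\Big].\tag{1}$$
A policy $\pi$ specifies a distribution of $a$ for each $x$, and an LL policy for each $(x,a)$. Its cost is $V^\pi$. Any LL policy can be replaced by a randomized Markov one with the same state-action marginals (Derman & Strauch, 1966). We use this fact freely.

We call a step with $X_{t+1}=X_t$ a *pause*, and impose the following on each LL MDP for a known integer $\tau$.

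**Assumption $(A_\tau)$.** From every state and under every policy, a pause occurs within $\tau$ steps with probability at least $1/2$.

This holds with $\tau=\lceil1/\theta\rceil$ if all $P(i\mid i,b)\ge\theta$. In particular, $\tau=1$ for a continuous-time model uniformized at twice its largest rate. The assumption allows several recurrent classes and arbitrarily slow mixing. If it holds with $1/4$ in place of $1/2$, then $(A_{3\tau})$ holds.

Inequalities, absolute values, products and quotients of vectors are entrywise, and a dot denotes the inner product. We write $u\approx_\delta v$ if $e^{-\delta}v\le u\le e^\delta v$. The letter $C$ denotes a sufficiently large absolute constant that may differ between occurrences.

### 2.1. The planning algorithm

Fix $\varepsilon,\eta\in(0,1)$ and put $\varepsilon_0=\varepsilon/(C|S|)$.

*Step 1: rounding.* Let $L$ be the least integer with $2^L\ge32n\tau T^2/(\eta(1-\gamma)^2)$. Replace $P$ by $(1-|I|2^{-L})P+2^{-L}$, and $c$ by $\max(c,2^{-L})$.

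Replace $\alpha^t$ by rational weights $\omega_t\approx_{\varepsilon_0}\max(\alpha^t,2^{-L})$ that are constant on each of $J\le CL/\varepsilon_0$ intervals, called *segments*. The last segment is $\{T-1\}$. Such weights are found by binary search and repeated squaring at polynomial precision.

In the rounded model, all LL probabilities and LL costs are at least $e^{-L}$, we have $T\le e^L$, and $(A_{3\tau})$ holds.

*Step 2: the grid.* Define, fixing the constants in this order,
$$\varepsilon_1=\frac{\varepsilon_0}{2JL},\qquad \Lambda=Cn\tau^3L^3,\qquad N=\Big\lceil C\frac{\Lambda^2}{\varepsilon_1^2}\Big(L+\log\frac1{\varepsilon_1}\Big)\Big\rceil,$$
$$D=CnN\tau^3(L+\log(nN))^3,\qquad Q=\lceil4D^2+CJL^2/\varepsilon_0\rceil.$$

Cut each segment into at most $2L$ *windows* by repeatedly removing the first $\lceil H/2\rceil$ of its $H$ remaining epochs. In a window with epochs numbered $0,\dots,k$, take the grid points
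$$t_0=0,\qquad t_{j+1}=\min\{k,\ t_j+\max(1,\lfloor t_j/Q^2\rfloor)\}$$
until $k$ is reached. There are $G\le CJL^2Q^2$ grid points in all.

The interval $[r,s]$ between consecutive grid points is a *block*. It is *long* if $s-r\ge2$. Every long block lies inside a window.

*Step 3: the polytope.* Consider arrays $z_t(i,b)\ge0$, $0\le t\le T-1$, that are affine in $t$ on each block. Put
$$p_t(i)=\sum_bz_t(i,b),\qquad (z_tP)(j)=\sum_{i,b}z_t(i,b)P(j\mid i,b).$$
Let $\mathcal F(i_0)$ be the set of such arrays satisfying
$$p_0=\mathbf 1_{\{i_0\}},\qquad \sum_ip_{T-1}(i)=1,\tag{2}$$
$$|p_{t+1}-z_tP|\le\frac{p_{t+1}}{Q^3(s-r)}\quad\text{for }r\le t\le s-1,\text{ on each block},\tag{3}$$
$$p_r\le2p_s,\qquad p_s\le2p_r\quad\text{on each long block}.\tag{4}$$
The variables are the values at the grid points. By affinity, (3) need only be imposed at $t=r$ and $t=s-1$.

The *period outcome* of $z$ is $(p_{T-1},\sum_t\omega_tz_t\cdot c)$. The period outcome of a policy is the same expression evaluated at its state-action marginals. The *policy of $z$* is $d_t(b\mid i)=z_t(i,b)/p_t(i)$, chosen arbitrarily if $p_t(i)=0$.

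*Step 4: the linear program.* Take variables $m(x,a)\ge0$ and $w^{x,a}\in m(x,a)\mathcal F(x^l)$, where the polytope is that of the LL MDP for $(x^u,a)$. This is a linear condition, obtained by multiplying the right-hand sides of (2) by $m(x,a)$. Minimize
$$\sum_{x,a}\Big[K(x^u,a)m(x,a)+\sum_t\omega_tw_t^{x,a}\cdot c\Big]$$
subject to
$$\sum_am(y,a)=1+\gamma\sum_{x,a}\sum_{i,b}w^{x,a}_{T-1}(i,b)B(y\mid i),\qquad y\in S.$$

This is the usual occupation-measure program (Puterman, 1994) of a discounted *surrogate MDP*. Its actions are the pairs $(a,z)$, and its costs and transitions are computed from the period outcome of $z$. An optimal solution gives a surrogate policy that is optimal from every state. Let $\hat V$ be its value, found by solving a linear system.

Output $\hat V$ and the policy $\pi$ that chooses $a$ with probability proportional to $m(x,a)$ and then follows the policy of $w^{x,a}/m(x,a)$.

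### 2.2. The simulation based algorithm

Suppose now that the costs are known, but $P$ and $B$ are available only through a simulator that samples any requested row. Suppose also that their nonzero entries are at least a known $p_{\min}>0$.

Compute the parameters above with $3\tau$ in place of $\tau$, and put $\delta=\varepsilon_0/(C\tau n^3G)$. Let $k$ be the total number of entries in these kernels, and $\beta\in(0,1)$ the allowed failure probability. Draw
$$\big\lceil C\delta^{-2}p_{\min}^{-1}\log(2k/\beta)\big\rceil$$
samples from each row. Then run the planning algorithm on the empirical model.

### 2.3. Performance analysis

We first compare different horizons. We then show that policies and points of $\mathcal F$ have almost the same period outcomes. Finally we pass to the higher level.

#### 2.3.1. Changing the horizon

In the next two lemmas, $t$ counts the steps that remain.

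**Lemma 1.** *Let $P_1,\dots,P_r$ be stochastic matrices, let $f_0>0$, and put $f_t=P_tf_{t-1}$. Let $Y_r=i_0$ and $Y_{t-1}\sim P_t(Y_t,\cdot)$, and let $q_t$ be the law of $Y_t$. Then*
$$\sum_{t=1}^r\sum_iq_t(i)^2P_t(i,i)f_t(i)\,|f_t(i)-f_{t-1}(i)|\le f_r(i_0)^2\log\frac{\max f_0}{\min f_0}.$$

**Proof.** Let $\psi(x,y)=xy\log\max(x,y)$. Its derivative in $x$ is $y\log y$ for $x<y$, and $y(1+\log x)$ for $x>y$. Hence $\psi$ is convex in each variable, and
$$\psi(x,y)\ge\psi(y,y)+(x-y)y\log y+y(x-y)^+.\tag{5}$$

The process $U_t=f_t(Y_t)$ is a martingale as $t$ decreases. Take an independent copy $(Y',U')$ and put $\Phi_t=E\psi(U_t,U'_t)$. Advance first $Y$ and then $Y'$. In the first move, use (5) on the event $Y_t=Y'_t$ and Jensen's inequality elsewhere. In the second move, use Jensen's inequality. This gives
$$\Phi_{t-1}-\Phi_t\ge\sum_iq_t(i)^2f_t(i)\,E[(U_{t-1}-U_t)^+\mid Y_t=i].$$
The positive and negative parts of $U_{t-1}-U_t$ have equal conditional means. Both means are therefore at least $P_t(i,i)|f_{t-1}(i)-f_t(i)|$.

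Finally, $EU_tU'_t=f_r(i_0)^2$ and $\min f_0\le U_t\le\max f_0$. Thus $\Phi_0-\Phi_r$ is at most the claimed bound. □

For an MDP with kernel $P$, let $(Fv)(i)=\max_b\sum_jP(j\mid i,b)v(j)$.

**Lemma 2.** *Consider an MDP with at most $n$ states that satisfies $(A_\tau)$. Let $v_t=F^tv_0$, and let $P_t$ be the matrix of a maximizing rule, so that $v_t=P_tv_{t-1}$. Suppose that $u_0>0$, $|v_0|\le u_0/2$ and $\max u_0/\min u_0\le e^\ell$, where $\ell\ge2$. Put $u_t=P_tu_{t-1}$ and $\Lambda_0=Cn\tau^3\ell^2$. Then, for either sign,*
$$v_{t\pm1}\ge v_t-\frac{\Lambda_0}{t}u_t\qquad(t\ge\Lambda_0).$$

**Proof.** Fix the sign. For $t\ge1$, let $g_t=v_t-v_{t\pm1}$ and $M_t=\max_ig_t(i)^+/u_t(i)$. Since $Fv\ge P_tv$ for every $v$, we have $g_t\le P_tg_{t-1}$ for $t\ge2$. Thus $M_t$ is nonincreasing. Also $M_1\le e^\ell$.

Put $\rho=1/(128\tau)$. Suppose that $1\le s<r$, $M:=M_s>0$ and $M_r\ge(1-\rho)M$. We claim that
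$$W:=r-s\le Cn\tau^2\ell/\bar M,\qquad\text{where }\bar M=\min(M,1).\tag{6}$$
We may assume $W\ge C\tau\ell$. Choose $i_0$ attaining $M_r$, and scale $u$ and $v$ so that $u_r(i_0)=1$.

Let $Y$ be the chain of Lemma 1. Let $\tilde{\Pr}$ be the law with density $u_s(Y_s)\le e^\ell$ with respect to the law of $Y$. Then
$$\tilde{\Pr}(Y_t=i)=q_t(i)u_t(i)\qquad(s\le t\le r),$$
$$m_t(i):=\tilde{\Pr}(Y_t=Y_{t-1}=i)=q_t(i)P_t(i,i)u_{t-1}(i)\qquad(s<t\le r).$$
Under the original law, the number of pauses in these $W$ steps stochastically dominates a binomial variable with parameters $\lfloor W/\tau\rfloor$ and $1/2$. By Chernoff's bound, it is below $W/(8\tau)$ with probability at most $e^{-\ell}/2$. Under $\tilde{\Pr}$ this probability is at most $1/2$. Hence $\sum_{t,i}m_t(i)\ge W/(16\tau)$.

The vectors $y_t=Mu_t-g_t$ are nonnegative for $t\ge s$, and $y_t\ge P_ty_{t-1}$ for $t>s$. Consequently $q_t\cdot y_t\le y_r(i_0)\le\rho M$. Markov's inequality gives
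$$\tilde{\Pr}\big(g_t(Y_t)<Mu_t(Y_t)/2\big)\le2\rho\qquad(s\le t\le r).$$
Call $(t,i)$ *good* if both $g_t(i)\ge Mu_t(i)/2$ and $g_{t-1}(i)\ge Mu_{t-1}(i)/2$. The good pairs have total $m$-mass at least $W/(16\tau)-4\rho W=W/(32\tau)$. By Cauchy–Schwarz,
$$\sum_{\rm good}m_t(i)^2\ge\frac{W}{1024\,n\tau^2}.\tag{7}$$

Write $\Delta f_t=f_t-f_{t-1}$. According to the sign, either $g_t=\Delta v_t$ or $g_{t-1}=-\Delta v_t$. In both cases, a good pair satisfies
$$|\Delta v_t(i)|+|\Delta u_t(i)|\ge\bar Mu_{t-1}(i)/2.$$
Since $u_t(i)\ge P_t(i,i)u_{t-1}(i)$, we obtain
$$\frac{\bar M}2\sum_{\rm good}m_t(i)^2\le\sum_{t,i}q_t(i)^2P_t(i,i)u_t(i)\big(|\Delta v_t(i)|+|\Delta u_t(i)|\big)\le C\ell.$$
The last step applies Lemma 1 to $u$ and to $u+v$. It uses $u/2\le u+v\le3u/2$ and $|\Delta v|\le|\Delta(u+v)|+|\Delta u|$. Together with (7), this proves (6).

Now fix $\mu\in(0,1]$. Divide time into stages, each ending when $M_t$ first falls below $1-\rho$ times its value at the start of the stage. At most $1+\ell/\rho$ stages start above $1$. Over the stages that start in $(\mu,1]$, the reciprocals of the starting values sum to at most $1/(\rho\mu)$. By (6), $M_t\le\mu$ once $t\ge Cn\tau^3\ell^2/\mu$. Take $\mu=\Lambda_0/t$. □

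Let $\mathcal R_t(i)$ be the set of laws of $X_t$ attainable from $X_0=i$. It is compact and convex, with support function $w\mapsto F^tw(i)$.

**Proposition 1.** *Consider an MDP with at most $n$ states that satisfies $(A_\tau)$. Let $0<\kappa\le1/4$ and $t\ge\Lambda_1:=Cn\tau^3\log^3(1/\kappa)$. For every $\lambda\in\mathcal R_t(i)$ and either sign, there is $\lambda'\in\mathcal R_{t\pm1}(i)$ with*
$$|\lambda(j)-\lambda'(j)|\le\frac{\Lambda_1}{t}\big(\lambda'(j)+\kappa\big)\qquad\text{for all }j.$$

**Proof.** Put $\delta=\Lambda_1/t\le1$. The vectors $\lambda$ for which such a $\lambda'$ exists form a compact convex set. For $\|w\|_1=1$, its support function equals $F^{t\pm1}(w+\delta f)(i)$, where $f=|w|+\kappa$. By separation, it suffices to show
$$F^tw(i)\le F^{t\pm1}(w+\delta f)(i).\tag{8}$$

Take $\Lambda_0$ from Lemma 2 with $\ell=\log(2/\kappa)$. Put $h=4\Lambda_0/t$ and $k_*=\lceil\log_2(2/\kappa)\rceil$. Choose the constant in $\Lambda_1$ so that $2k_*h\le\delta$.

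For $0\le k\le k_*$, apply Lemma 2 with $v_0=w_k:=w+2khf$ and $u_0=4f$. We obtain $\lambda_k\in\mathcal R_t(i)$ with
$$\lambda_k\cdot w_k=F^tw_k(i),\qquad F^{t\pm1}w_k(i)\ge F^tw_k(i)-h\,\lambda_k\cdot f.$$
All the numbers $\lambda_k\cdot f$ lie in $[\kappa,2]$. Hence $\lambda_k\cdot f\le2\lambda_{k-1}\cdot f$ for some $k\ge1$. For this $k$,
$$F^tw_k(i)\ge\lambda_{k-1}\cdot w_k=F^tw_{k-1}(i)+2h\,\lambda_{k-1}\cdot f\ge F^tw(i)+h\,\lambda_k\cdot f.$$
Thus $F^{t\pm1}w_k(i)\ge F^tw(i)$. Since $w_k\le w+\delta f$, (8) follows. □

From here to the end of Section 2.3.3, we work with one rounded LL MDP. The *$t$-step outcome* of a policy consists of the law of $X_t$ and the unweighted cost $E\sum_{s<t}c(X_s,b_s)$. Let $\mathcal O_t(\mu)$ be the convex set of these outcomes from the initial law $\mu$. For $t\ge1$, all their coordinates are at least $e^{-L}$.

**Corollary 1.** *Let $\Lambda\le t,t'\le T$ and $\delta=\Lambda|t-t'|/\min(t,t')$. For every $o\in\mathcal O_t(i)$, there is $o'\in\mathcal O_{t'}(i)$ with $o'\approx_\delta o$.*

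**Proof.** It suffices to treat $t'=t\pm1$. At each step, kill the process with probability $k=e^{-2L}$. A killed process goes to one of two new absorbing states, with probabilities $c(i,b)$ and $1-c(i,b)$. The enlarged MDP satisfies $(A_{3\tau+1})$.

Consider a Markov policy with outcome $(\lambda,R)$ at a time at most $T$. In the enlarged MDP, its law on $I$ and the first absorbing state is $\approx_{2kT}(\lambda,kR)$. Here $2kT\le2/T$, and all these probabilities are at least $e^{-4L}$. Apply Proposition 1 with $\kappa=e^{-4L}$. □

#### 2.3.2. From policies to the polytope

An *$N$-phase policy* keeps a counter that starts at $0$. After each step, the counter independently increases by one with a fixed probability $\theta\le1/2$, until it reaches $N$. Actions are drawn from a fixed rule $\varphi(b\mid i,k)$, where $k$ is the value of the counter.

**Lemma 3.** *Let $3N\le H\le T$ and $o\in\mathcal O_H(\mu)$. There is a policy that agrees with an $N$-phase policy for its first $\lceil H/2\rceil$ steps and has $H$-step outcome $\approx_{\varepsilon_1}o$.*

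**Proof.** Take $\theta=4N/(3H)$, and let $\sigma$ be the time at which the counter reaches $N$. Then $E\sigma=3H/4$ and $E\sigma^2\le H^2$.

Put $\delta=\varepsilon_1/(64\Lambda)$, and call $s$ *typical* if $|s-3H/4|\le\delta H$. By Chernoff's bound, $\sigma$ is atypical with probability at most $2e^{-\delta^2N/C}$. Cauchy–Schwarz and the choice of $N$ give
$$E[(\sigma+H)\mathbf 1_{\{\sigma\text{ atypical}\}}]\le\varepsilon_1e^{-L}/16.\tag{9}$$

Let $m=\lceil H/4\rceil$. A typical $s$ satisfies
$$s\ge\lceil H/2\rceil,\qquad \min(H-s,m)\ge H/8\ge\Lambda,\qquad |H-s-m|\le2\delta H.$$
By Corollary 1, every element of $\mathcal O_{H-s}(i)$ is $\approx_{\varepsilon_1/4}$ an element of $\mathcal O_m(i)$, and conversely.

For a policy $d$ and outcomes $\xi_i\in\mathcal O_m(i)$, define
$$Z(d,\xi)=E^d\Big[\Big(0,\sum_{t<\sigma}c(X_t,b_t)\Big)+\xi_{X_\sigma}\Big].$$
This is the outcome of running $d$ until $\sigma$ and then continuing for $m$ steps. We proceed in three stages.

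First, let $d$ be a Markov policy with outcome $o$, extended arbitrarily beyond $H$ and independent of the counter. For typical $s$, choose $\xi_{s,i}\in\mathcal O_m(i)$ that is $\approx_{\varepsilon_1/4}$ the outcome of $d$ from state $i$ at time $s$ up to time $H$. For other $s$, choose it arbitrarily. Put $\xi_i=E[\xi_{\sigma,i}\mid X_\sigma=i]$, which lies in $\mathcal O_m(i)$ by convexity.

The contributions of typical $\sigma$ to $o$ and to $Z(d,\xi)$ agree within a factor $e^{\varepsilon_1/4}$. The remaining contributions are bounded by (9). All coordinates of both vectors are at least $e^{-L}$, so $Z(d,\xi)\approx_{\varepsilon_1/2}o$.

Second, let $y(i,k,b)$ be the expected number of epochs before $\sigma$ with state $i$, counter $k$ and action $b$ under $d$. Take $\varphi(b\mid i,k)$ proportional to $y(i,k,b)$, and arbitrary where these numbers vanish. Let $A_\varphi$ be the transition matrix of state and counter under $\varphi$, restricted to $k<N$.

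Under both $d$ and $\varphi$, the expected visits to the pairs $(i,k)$ solve $\bar y=\mu\otimes\mathbf 1_{\{0\}}+\bar yA_\varphi$. The solution is unique because $A_\varphi^t\to0$. Thus $\varphi$ has the same array $y$ as $d$. This array determines the cost before $\sigma$ and the law of $X_\sigma$. Hence $Z(\varphi,\xi)=Z(d,\xi)$.

Third, follow $\varphi$, with one exception. If $\sigma$ is typical and $X_\sigma=i$, switch at time $\sigma$ to a policy whose $(H-\sigma)$-step outcome is $\approx_{\varepsilon_1/4}\xi_i$. No switch occurs before $\lceil H/2\rceil$. By (9) again, the $H$-step outcome is $\approx_{\varepsilon_1/2}Z(\varphi,\xi)$. □

**Lemma 4.** *Under an $N$-phase policy, the law $p_t$ of $X_t$ satisfies, for $t\ge D$,*
$$|p_{t+1}-p_t|\le\frac Dt\,p_t,\qquad |p_{t+2}-2p_{t+1}+p_t|\le\frac{D^2}{t^2}\,p_t.$$

**Proof.** The state and counter form a Markov chain on $n'=|I|(N+1)$ states, with matrix $A$. At the first pause of $X$, the counter stays fixed with probability at least $1/2$. Hence the chain satisfies $(A_{9\tau})$.

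Apply Proposition 1 to this chain with $\kappa=e^{-L}/(3n'^2)$. With $\mathbf E$ the all-ones matrix and $\Lambda'$ the resulting constant,
$$|A^{t+1}-A^t|\le(\Lambda'/t)(A^t+\kappa\mathbf E)\qquad(t\ge\Lambda').$$
For $t\ge3\Lambda'$, write $t=t_1+t_2$ with $t_1,t_2\ge t/3$. Multiplying the bounds for $t_1$ and $t_2$ gives
$$|A^{t+2}-2A^{t+1}+A^t|\le(3\Lambda'/t)^2(A^t+3n'\kappa\mathbf E).$$
Multiply by the initial law and sum over the counter. The terms containing $\kappa$ contribute at most $e^{-L}\le p_t(i)$ inside each bracket. Both claims follow since $D\ge5\Lambda'$. □

**Proposition 2.** *For every $T$-horizon policy started at $i_0$, there is $z\in\mathcal F(i_0)$ whose period outcome is $\approx_{\varepsilon_0}$ that of the policy.*

**Proof.** Take the policy to be Markov, and process the windows in time order. Suppose a window starts at time $t$, with $H$ epochs of its segment remaining. If $H<3N$, do nothing. Otherwise apply Lemma 3 to these $H$ epochs, starting from the law of $X_t$. Install Markov rules with the resulting marginals, and keep all other rules.

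The cost of these epochs and the law of $X_{t+H}$ change by factors within $e^{\pm\varepsilon_1}$. Here we use that $\omega$ is constant on the segment. All later marginals are nonnegative linear functions of that law, so the period outcome also changes by such a factor. Earlier windows are unaffected. There are at most $2JL$ windows, so the total error is at most $\varepsilon_0$.

Let $z^*_t$ and $p^*_t$ be the marginals of the final policy. Let $z$ be the affine interpolation of $z^*$ between grid points, to be adjusted below. Then (2) holds, and (3) holds on unit blocks with zero left side.

Consider a long block $[r,s]$, with time measured from the start of its window. Its length $h=s-r$ satisfies $2\le h\le r/Q^2$. Thus $r\ge2Q^2$, and the window was one of those modified. By Lemma 4, the vectors $p^*_t$ on the block agree within a factor $2$. This gives (4).

For integer $t\in[r,s-1]$, the vector $p_{t+1}-p_t$ is the average of the differences $p^*_{k+1}-p^*_k$, $r\le k<s$. The vector $z_tP-p_t$ is a convex combination of the differences at $k=r$ and $k=s$. Hence
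$$|p_{t+1}-z_tP|\le\sum_{k=r}^{s-1}|p^*_{k+2}-2p^*_{k+1}+p^*_k|\le\frac{2hD^2}{r^2}\,p_{t+1}\le\frac{p_{t+1}}{Q^3h}.$$
Thus $z\in\mathcal F(i_0)$ and $p_{T-1}=p^*_{T-1}$.

It remains to compare costs, and only the error allowance needs adjusting. Within a modified window, $z^*_t\cdot c$ is the expectation of a function of state and counter with values in $[e^{-L},1]$. The first matrix bound in the proof of Lemma 4 therefore gives
$$|z^*_{t+1}\cdot c-z^*_t\cdot c|\le(D/t)\,z^*_t\cdot c.$$
So $z_t\cdot c\approx_{2D/Q^2}z^*_t\cdot c$ on long blocks, and $2D/Q^2\le\varepsilon_1$. The last window $\{T-1\}$ is never modified. Its unused allowance $\varepsilon_1$ covers this interpolation error. □

#### 2.3.3. From the polytope to policies

We use the following standard perturbation bound; compare O'Cinneide (1993).

**Lemma 5.** *If $A'\approx_\delta A$ are $k\times k$ stochastic matrices and $0<\rho<1$, then*
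$$(\mathrm{Id}-\rho A')^{-1}\approx_{2k\delta}(\mathrm{Id}-\rho A)^{-1}.$$

**Proof.** Write $\mathrm{Id}-\rho A=(1-\rho)\mathrm{Id}+\rho(\mathrm{Id}-A)$. By the all minors matrix tree theorem (Chaiken, 1982), its determinant and cofactors are polynomials of degree at most $k$ in the off-diagonal entries of $A$. Their coefficients are nonnegative and depend only on $\rho$. Apply Cramer's rule. □

The next result allows an error in the kernel, so that it covers both algorithms.

**Proposition 3.** *Let $z\in\mathcal F(i_0)$, and let $P'\approx_\delta P$ be a kernel. Suppose that $\epsilon:=Q^{-3}+n^3\delta\le1/C$. Under $P'$, the policy of $z$ has state-action marginals $\approx_{CG\epsilon}z_t$ at all epochs.*

**Proof.** Relative errors are preserved by nonnegative matrices. It therefore suffices to show that, on each block $[r,s]$, the evolution started from $p_r$ stays $\approx_{C\epsilon}p_t$. For a unit block, this follows at once from (3).

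Consider a long block of length $h$. By (3) and $P>0$, we have $p_t>0$ for $t\ge1$. For real $t\in[r,s-1]$, condition (4) gives $|p_{t+1}-p_t|\le p_t/h$. Together with (3), this yields
$$g_t:=(1+2/h)p_t-z_tP\ge0.$$
Let $A_t$ and $A'_t$ be the matrices of the rule $z_t/p_t$ under $P$ and $P'$. Then $p_t[(1+2/h)\mathrm{Id}-A_t]=g_t$. Define $p'_t$ by
$$p'_t[(1+2/h)\mathrm{Id}-A'_t]=g_t.\tag{10}$$
By Lemma 5, $\chi_t=p'_t/p_t$ satisfies $|\chi_t-1|\le4n\delta$.

Written as a system for $\chi_t$, (10) is nonsingular and has coefficients affine in $t$. Each coordinate of $\chi_t$ is thus a ratio of polynomials of degree at most $n$. It is either constant or takes each value at most $n$ times. Its total variation on $[r,s-1]$ is therefore at most $8n^2\delta$.

Put $\chi_s=\chi_{s-1}$ and $p'_s=\chi_sp_s$. For integer $t\in[r,s-1]$, (10) gives
$$p'_{t+1}-p'_tA'_t=(p_{t+1}-z_tP)+(\chi_{t+1}-\chi_t)p_{t+1}+(\chi_t-1)\big(p_{t+1}-(1+2/h)p_t\big).$$
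Divide by $p'_{t+1}\ge p_{t+1}/2$, take the maximum norm, and sum over the block. The three terms contribute at most $2Q^{-3}$, $16n^3\delta$ and $Cn\delta$. Hence the evolution started from $p'_r$ stays $\approx_{C\epsilon}p'_t$. Since $p'_t\approx_{2n\delta}p_t$ throughout, the claim follows. □

#### 2.3.4. The performance bounds

We can now prove the main results.

**Theorem 1.** *Suppose that the model of Section 2 has rational data and that every LL MDP satisfies $(A_\tau)$. The planning algorithm runs in time polynomial in $\tau$, $1/\varepsilon$, $\log(1/\eta)$ and the bit length of the model, with $T,\alpha,\gamma$ in binary. For every $x\in S$, its outputs satisfy*
$$V^\pi(x)\le(1+\varepsilon)V^\star(x)+\eta,\qquad |\hat V(x)-V^\star(x)|\le\varepsilon V^\star(x)+\eta.\tag{11}$$

**Proof.** The polytopes are nonempty by Proposition 2 and bounded by Proposition 3. The numbers $Q$ and $G$ are polynomial in the stated quantities. Sums over a block have closed forms, so the linear program can be constructed and solved in polynomial time.

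Write $U$ for values in the rounded model. A policy with period cost vector $R$ and period transition matrix $A$ has value $(\mathrm{Id}-\gamma A)^{-1}R$. By Lemma 5, changing all period outcomes by factors within $e^{\pm\varepsilon_0}$ changes this value by a factor within $e^{\pm3|S|\varepsilon_0}$. This also applies to the surrogate MDP, whose matrices are stochastic by (2).

Apply Proposition 2 to the LL policies of an optimal policy. Apply Proposition 3 with $\delta=0$ to the output, noting that $CGQ^{-3}\le\varepsilon_0$. We obtain
$$\hat V\le e^{3|S|\varepsilon_0}U^\star,\qquad U^\star\le U^\pi\le e^{3|S|\varepsilon_0}\hat V.\tag{12}$$

It remains to undo the rounding. Replacing $\omega_t$ by $\max(\alpha^t,2^{-L})$ changes values by a factor within $e^{\pm\varepsilon_0}$. The original and rounded processes can be coupled to differ in the first $k+1$ periods with probability at most $(k+1)Tn2^{-L}$. A period costs at most $2T$. So the remaining changes alter the value of any policy by at most
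$$\frac{2nT^22^{-L}}{(1-\gamma)^2}+\frac{2T2^{-L}}{1-\gamma}\le\frac\eta8.$$
With $\varepsilon_0=\varepsilon/(C|S|)$, (12) now gives (11). □

**Theorem 2.** *Suppose that every LL MDP satisfies $(A_\tau)$, and that the nonzero entries of $P$ and $B$ are at least $p_{\min}$. Suppose that the remaining data are known and rational. With probability at least $1-\beta$, the outputs of the simulation based algorithm satisfy (11) in the true model. The number of simulated transitions and the running time are polynomial in the bit length of the known data, $\tau$, $1/\varepsilon$, $1/p_{\min}$, $\log(1/\eta)$ and $\log(1/\beta)$.*

**Proof.** By Chernoff's bound, with probability at least $1-\beta$ all empirical kernels are $\approx_\delta$ the true ones. Rounding preserves this relation. On this event, a pause occurs within $\tau$ steps of the empirical model with probability at least $e^{-\tau\delta}/2\ge1/4$. Thus both models satisfy $(A_{3\tau})$.

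Let $U$ and $U_{\rm e}$ denote values in the rounded true and empirical models. Let $\pi_0$ be the policy that the planning algorithm would return for the true model, using the same parameters.

By the choices of $Q$ and $\delta$, Proposition 3 has error at most $2\varepsilon_0$ when a point computed for either model is used in the other. The change in $B$ adds at most $\delta$. The argument for (12) therefore gives
$$U^\pi\le e^{C|S|\varepsilon_0}\hat V,\qquad \hat V\le e^{C|S|\varepsilon_0}U_{\rm e}^\star,\qquad U_{\rm e}^\star\le U_{\rm e}^{\pi_0}\le e^{C|S|\varepsilon_0}U^\star.$$
Combine these with $U^\star\le U^\pi$, and undo the rounding as before. □

## 3. Examples

We give three analytical examples. Each has one HL state, $K=0$ and $\alpha=1$. In the first two there is one HL action, and *fail* denotes a state of cost $1$ that is absorbing under both $P$ and $B$.

*Stationary LL policies do not suffice.* Take LL states $0$, $1$ and fail, where state $i\in\{0,1\}$ costs $i$. Action $b\in\{0,1\}$ sets the state to $b$ with probability $1/2$ and otherwise leaves it unchanged. The kernel $B$ sends $1$ to $0$, and $0$ to fail. Thus $(A_1)$ holds. Start at $0$, and suppose that $\gamma\ge1/2$ and $k=\lceil\log_2(T/(1-\gamma))\rceil<T$.

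Using action $1$ only in the last $k$ transitions of each period costs at most $(k+1)/(1-\gamma)$. Under a stationary randomized LL rule, $\Pr(X_t=1)$ is concave in $t$. If $p=\Pr(X_{T-1}=1)$, the period therefore costs at least $Tp/2$, and
$$V\ge\frac{Tp}2+\gamma pV+\frac{\gamma(1-p)T}{1-\gamma}.$$
This gives $V\ge T/(2(1-\gamma))$. Stationary LL policies thus lose a factor of at least $T/(2k+2)$.

*The assumption cannot be dropped unless P = NP.* We use the prime encoding of Stockmeyer and Meyer (1973). Take a 3-CNF formula with $m$ clauses, and assign the first $k$ primes $q_j$ to its $k$ variables. An integer $s$ sets variable $j$ to true exactly when $q_j$ divides $s$.

For each clause, form a deterministic cycle whose length is the product of its primes. In a state *wait*, the controller may stay, or move to position $0$ of a uniformly chosen cycle. The kernel $B$ sends positions that satisfy their clause to wait, and all other states to fail. Only fail has nonzero cost. Put $T=1+\prod_jq_j$ and $\gamma=1/2$.

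Leaving wait at epoch $t$ tests the assignment $T-2-t$ on a random clause. So $V^\star(\text{wait})=0$ if the formula is satisfiable, and $V^\star(\text{wait})\ge1/(2m)$ otherwise. Computing $\hat V$ as in (11) is therefore NP-hard without $(A_\tau)$.

Inserting a pause with probability $1/(100mT^2)$ at each step changes values by at most $0.08/m$, by the coupling used in Theorem 1. It also makes $\log\tau$ polynomial in the size of the formula. Hence $\tau$ cannot be replaced by $\log\tau$ in Theorem 1 unless P = NP.

*The sample size must depend on the horizons.* Take LL states *alive*, *dead* and *done*, one LL action, and two HL actions. Under HL action $a$, alive stays alive with probability $p_a$ and otherwise becomes dead. The other two states are absorbing within a period. The kernel $B$ sends dead to alive, and both other states to done. Each epoch outside done costs $1/T$.

Let $T\ge4$, $\gamma=1-2^{-T}$ and $\{p_1,p_2\}=\{1/2,\ 1/2+1/T\}$. We may take $\tau=1$ and $p_{\min}=1/4$. A policy that chooses $a$ with probability $\pi_a$ has
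$$V^\pi(\text{alive})=\Big(1-\gamma+\gamma\sum_a\pi_ap_a^{T-1}\Big)^{-1}.$$
Since $(1+2/T)^{T-1}\ge3$, giving the better action probability at most $1/2$ costs at least $4V^\star/3$. Thus (11) with $\varepsilon=1/4$ and $\eta=1/20$ identifies the better action.

One sample carries Kullback–Leibler divergence $O(T^{-2})$ between the two possible models. Success with probability $3/4$ therefore requires $\Omega(T^2)=\Omega(\log^2(1/(1-\gamma)))$ samples. So the polylogarithmic dependence on the horizons in Theorem 2 cannot be removed altogether.
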